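# Matching Pursuit in Four Dimensions Is Turing Complete: A Computability Perspective on Noisy Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under bounded noise, the coherence-based guarantee of Wu et al. for neighbor identification by matching pursuit (MP) imposes one inequality on the residual at every iteration. We show that no finite test can replace this list exactly. The reason is a universality theorem: over a suitable finite dictionary in $\mathbb R^d$, MP exactly simulates any piecewise affine map with nonsingular pieces on a bounded region of $\mathbb R^{d-2}$. In particular, MP over one fixed dictionary in $\mathbb R^4$ simulates a universal Turing machine. It follows that the subspace detection property of unstopped MP is undecidable, even for orthogonal subspaces, dense uniform samples, and arbitrarily small noise. Orthogonal matching pursuit (OMP) succeeds on the same instances in four iterations. With an iteration limit written in binary, the problem is EXPTIME-complete. The convergence rate of MP from a given point and its success probability from a random point are both uncomputable. Finally, with a positive stopping threshold below the noise level, it is PSPACE-hard to tell whether MP puts none or 99% of its weight on wrong neighbors.

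## 1 INTRODUCTION

Sparse subspace clustering (SSC) [1] writes each data point as a sparse combination of the others and builds a similarity graph from the coefficients. Its theory centers on the *subspace detection property* (SDP) [2], which requires every selected neighbor to come from the correct cluster. Greedy selection by MP [3] or OMP is an inexpensive way to find such combinations. Conditions for the SDP of OMP on noiseless data appear in [4–6], and both algorithms are analyzed under Gaussian noise in [7].

Wu, Li, Huang, Lin, Liu, and Gau [8] studied deterministic bounded noise. They identified the *angle of deviation* (AoD) of the residual from the true subspace as the decisive quantity. They also argued that MP controls this angle better than OMP when the subspaces are well separated. Their guarantee, however, constrains every residual that the algorithm produces. OMP has at most as many iterations as the ambient dimension, so its list of constraints is finite. MP may revisit points forever. This raises a basic question: can the success of MP be determined from the data?

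In this paper we prove that it cannot. Our main result says that the normalized MP residual in $\mathbb R^d$ can follow any prescribed piecewise affine dynamics with nonsingular pieces in dimension $d-2$, which is the largest dimension available to it. Arbitrarily small noise can therefore turn a dense cluster of dimension four or more into a universal computer that selects a wrong neighbor exactly when its program halts. A second construction shows that the problem remains intractable when MP terminates and its errors dominate the output.

The closest earlier result known to us is due to Davis, Mallat, and Avellaneda [9], who studied normalized MP as a dynamical system and proved it chaotic for a particular dictionary. The encoding of Turing machines by planar piecewise affine maps is due to Moore [10] and to Koiran, Cosnard, and Garzon [11]. Oikhberg [12] studied which matrices are products of orthogonal projections when the order of the factors is free. Here the difficulty is that the greedy rule chooses the order. Our complexity statements are in the spirit of those for the simplex method [13] and for $k$-means [14], and our second construction uses the classical simulation of bounded-space machines by Petri nets [15].

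Section 2 sets up the model. Section 3 states and discusses the results, and Section 4 proves them. Section 5 concludes. The machine encoding is given in the Appendix.

## 2 SIGNAL MODEL

We use the model of [8]. Unit vectors $x_1,\dots,x_N\in\mathbb R^n$ are partitioned into clusters $\mathcal X_l\subset\mathcal S_l$, $1\le l\le L$, where each $\mathcal S_l$ is a subspace. We observe

$$y_i=x_i+e_i,\qquad \|e_i\|\le\varepsilon .\tag{1}$$

For $a\ne0$, put $P_a=I-aa^T/\|a\|^2$. To find the neighbors of $y_1$, MP starts from $r_0=y_1$ and repeats

$$i_m=\arg\max_{i\ne1}|y_i^Tr_{m-1}|,\qquad r_m=P_{y_{i_m}}r_{m-1}.\tag{2}$$

Each iteration adds $y_{i_m}^Tr_{m-1}/\|y_{i_m}\|^2$ to the coefficient of $y_{i_m}$. Ties go to the smallest index. The candidate vectors are called *atoms*. OMP uses the same selection rule, but takes $r_m$ to be the component of $y_1$ orthogonal to all selected atoms. Both algorithms stop when $m=m_{\max}$ or $\|r_m\|\le\tau$.

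**Definition 2.1 (SDP).** *The SDP holds at $y_1$ if every selected atom belongs to the cluster of $y_1$.* □

**Definition 2.2 (Switched affine system).** *A switched affine system on $\mathbb R^k$ has finitely many branches $j=1,\dots,J$. Branch $j$ consists of a score $s_j(z)=u_j^Tz+\beta_j$, a map $F_j(z)=A_jz+b_j$ with $A_j$ nonsingular, and a gain $\gamma_j>0$. The vectors $u_j$ are distinct. The active branch $j(z)$ is the smallest index maximizing $s_j(z)$.* □

Off a finite union of hyperplanes, this covers every piecewise affine map with finitely many polyhedral pieces and nonsingular linear parts. To see this, let the zero sets of affine functions $\ell_1,\dots,\ell_q$ bound the pieces. Give each cell of their arrangement the score $\sum_i\pm\ell_i$, using the signs that the $\ell_i$ have on that cell.

A vector or matrix is called *algebraic* if its entries are real algebraic numbers. On algebraic data, each iteration of (2) can be computed exactly.

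## 3 MAIN RESULTS

Let $x_1\in\mathcal X_1$. Let $\theta_1$ be the smallest angle between $\mathcal S_1$ and another subspace, and let the AoD $\phi_m$ be the angle between $r_m$ and $\mathcal S_1$. It is shown in [8, Sec. 4.2] that iteration $m+1$ selects a correct neighbor if

$$\cos\big(\max\{\theta_1-\phi_m,0\}\big)+2\varepsilon<\max_{x_i\in\mathcal X_1,\ i\ne1}|\cos\angle(r_m,x_i)|.\tag{3}$$

The guarantee of [8] requires (3) for all $m\ge1$. To understand this requirement, we ask which trajectories the residual can follow.

The starting point is the next lemma. A sweep of projections along an orthonormal basis annihilates every vector. If the basis is slightly tilted, what survives is governed by a triangular matrix that we are free to choose.

**Lemma 3.1.** *Let $f_1,\dots,f_d$ be an orthonormal basis of $\mathbb R^d$, and let $G$ satisfy $f_i^TGf_l=0$ for $i\ge l$. Define unit vectors $a_1,\dots,a_d$ in one of two ways:*

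$$\text{type I: }\ a_i\propto(I-\eta G)f_i,\qquad\text{type II: }\ a_i\propto(I-\eta G^T)f_i .$$

*Then $a_1=f_1$ for type I, and $a_d=f_d$ for type II. In both cases $\eta^{-1}P_{a_d}\cdots P_{a_1}$ extends to a smooth function of $\eta$, $G$, and the basis, and equals $G$ at $\eta=0$.* □

Two such sweeps can realize an arbitrary branch, in an order that the greedy rule itself enforces. This gives our main result.

**Theorem 3.2 (Universality).** *Let $d\ge3$. Fix a switched affine system on $\mathbb R^{d-2}$ with $J$ branches, a closed ball $\mathcal Z\subset\mathbb R^{d-2}$, and a unit vector $p\in\mathbb R^d$. Let $\mathcal B\subset\mathbb R^d\setminus\{\pm p\}$ be any finite set of vectors of norm at most one.*

*There exist a list $\mathcal D$ of $(2d-1)J+2$ unit vectors, a matrix $V\in\mathbb R^{d\times(d-2)}$ with orthonormal columns orthogonal to $p$, a number $\lambda>0$, and an arbitrarily small $\sigma>0$ with the following properties. Put $y(z)=p+\sigma Vz$. For every $z\in\mathcal Z$, with $j=j(z)$:*

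*(a) Over the dictionary $\mathcal D\cup\mathcal B$, exactly $2d+1$ iterations of MP take*

$$y(z)\ \longmapsto\ \lambda\gamma_j\,y\big(F_j(z)\big).\tag{4}$$

*(b) The sequence of selected atoms depends only on $j$. It consists of $2d-1$ distinct atoms private to branch $j$, followed by two atoms shared by all branches. The last atom is orthogonal to $p$ and to the columns of $V$. If $s_j(z)$ is the unique largest score, no tie occurs.*

*(c) OMP, started at $y(z)$, selects the first $d$ of these atoms and reaches zero residual.*

*If the given objects are algebraic, then $\mathcal D,V,\lambda,\sigma$ can be taken algebraic.* □

For $d=4$, the planar system in the Appendix makes MP simulate a universal machine, at nine iterations per machine step. The next theorem shows that bounded noise suffices to place this machine inside an ordinary data set.

**Theorem 3.3 (Undecidability of the SDP).** *There is an absolute constant $N_0$ for which the following holds. Let $0<\varepsilon<1$ and $\tau=0$. Suppose that:*

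- *$\mathcal S_1$ has dimension at least four and has an algebraic basis;*
- *some point of another cluster lies outside $\mathcal S_1$;*
- *every unit vector of $\mathcal S_1$ is within distance $\varepsilon/2$ of more than $N_0$ points of $\mathcal X_1$.*

*Then there are fixed algebraic observations $y_2,\dots,y_N$ and an affine family $y_1(z)$, $z\in[0,1]^2$, with algebraic coefficients, all obeying (1), such that:*

*(a) For $m_{\max}=\infty$, it is undecidable, given a rational $z$, whether MP achieves the SDP at $y_1(z)$. The problem is $\Pi_1$-complete.*

*(b) If $m_{\max}$ is part of the input, the problem is EXPTIME-complete when $m_{\max}$ is written in binary, and P-complete when it is written in unary.*

*(c) On the instances that prove these lower bounds, OMP achieves the SDP and stops after four iterations. If moreover $\cos\theta_1\le1-3\varepsilon$, then on these instances unstopped MP achieves the SDP if and only if (3) holds for all $m\ge1$.* □

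**Corollary 3.4 (Rates and probabilities).**

*(a) There is a fixed algebraic dictionary of unit vectors in $\mathbb R^4$ and a number $q\in(0,1)$ with the following property. Given an algebraic starting vector for which $\lim_m\|r_m\|^{1/m}$ is promised to be $q$ or $q/2$, it is undecidable which value occurs.*

*(b) Suppose $\dim\mathcal S_1=4$ in Theorem 3.3. Keep $y_2,\dots,y_N$, and draw $y_1$ uniformly from the unit sphere of $\mathcal S_1$. The probability that unstopped MP achieves the SDP is not a computable real number.* □

In Theorem 3.3 the first wrong neighbor may arrive when the residual is already tiny. The last result concerns runs that terminate with a residual of constant size.

**Theorem 3.5 (Positive stopping threshold).** *Fix rationals $0<\tau<\varepsilon<1$, and let $m_{\max}=\infty$. Consider rational data obeying (1), with two orthogonal subspaces. It is PSPACE-hard to distinguish between the following cases:*

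*(i) MP stops, and the SDP holds at $y_1$.*

*(ii) MP stops, and wrong neighbors carry at least 99% of the $\ell_1$-norm of its coefficient vector.* □

We add five comments.

1. **No exact criterion exists.** By Theorem 3.3, any decidable sufficient condition for the SDP of unstopped MP must miss infinitely many successful instances. There is also no computable bound on how many of the inequalities (3) need to be checked. Part (b) and the time hierarchy theorem [18] rule out, unconditionally, an exact test running in time polynomial in the data size and $\log m_{\max}$.

2. **Good geometry does not help.** The subspaces may be orthogonal, so that the inter-cluster coherence is zero. The density hypothesis holds with probability tending to one for a growing uniform sample, whose in-radius tends to one. Density serves only to provide points that the noise can move into position. If we may choose the clean points, the proof gives an example in $\mathbb R^5$ in which just one of $y_2,\dots,y_N$ is noisy. Since OMP always succeeds on these instances, the advantage of MP reported in [8] cannot hold for all data without a restriction on the stopping rule.

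3. **The dimension in Theorem 3.2 is optimal.** After one iteration, the residual lies in one of finitely many hyperplanes, and its scale does not affect later selections. Its state therefore has at most $d-2$ degrees of freedom. If the observed cluster lies in a plane, each correct selection determines the next direction, so the SDP is decidable. For $d=3$, MP already simulates piecewise affine interval maps with nonzero slopes. Reachability for one-dimensional piecewise affine maps is a problem raised in [11], and we know of no general solution. We leave $d=3$ open.

4. **Other greedy methods are covered.** For a consistent linear system with unit rows, the error of the maximal-residual relaxation method [16], also called greedy Kaczmarz, obeys recursion (2). This method is therefore Turing complete with four unknowns. The same holds for Gauss–Southwell coordinate descent with exact line search on a least-squares problem with four observations.

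5. **Scope.** These are worst-case results, and they are consistent with sufficient conditions for random data and early stopping [7]. Theorem 3.3 uses exact arithmetic and specially chosen noise. Theorem 3.5 uses rational data of polynomial bit length and a threshold below the noise level.

## 4 MATHEMATICAL PROOFS

### 4.1 Proof of Lemma 3.1

The matrix $G$ is nilpotent, so the vectors being normalized are nonzero. The first claims follow from $Gf_1=0$ and $G^Tf_d=0$. For either type,

$$a_i^Ta_l=-\eta f_i^TGf_l+O(\eta^2),\qquad i<l.$$

Put $T=P_{a_d}\cdots P_{a_1}$ and apply the factors to a vector $r$ in order. The $l$th factor subtracts $c_la_l$, where $c_l=f_l^Tr+O(\eta)$. Immediately after the $i$th factor, the inner product with $a_i$ is zero. Hence

$$a_i^TTr=-\sum_{l>i}c_l\,a_i^Ta_l=\eta f_i^TGr+O(\eta^2).$$

Thus $T=\eta G+O(\eta^2)$. Since $T$ is smooth in all parameters and vanishes at $\eta=0$, the quotient $T/\eta$ extends smoothly. □

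### 4.2 Proof of Theorem 3.2

A *frame* is an ordered orthonormal basis. Each branch will use a type I sweep, a type II sweep, and one final projection. Two auxiliary lemmas are proved at the end of this subsection.

**Step 1: Separated directions.** Replacing every $s_j(z)$ by $\kappa s_j(z)+u_0^Tz$, with $\kappa>0$, leaves $j(z)$ unchanged. We may therefore place all the $u_j$ as close as we wish to any chosen $u_0$ with $\|u_0\|<1$.

**Lemma 4.1.** *After such a replacement, there are unit vectors $h,\bar g$, a matrix $V$ whose columns form an orthonormal basis of $\{p,h\}^\perp$, and two frames for each branch,*

$$(p,\bar f_2,\dots,\bar f_d)\qquad\text{and}\qquad(\bar f'_1,\dots,\bar f'_{d-1},\bar g),$$

*with the following properties:*

*(i) $h\perp p$, $\bar g\perp h$, and $\bar g^Tp\ne0$.*

*(ii) For branch $j$, $\bar f_2=Vu_j+\sqrt{1-\|u_j\|^2}\,h$ with $\|u_j\|<1$.*

*(iii) For each branch, $\bar f_d^T\bar f'_1=0$ and $\bar f_d^T\bar f'_2\ne0$.*

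*(iv) The vectors $p,h,\bar g$ and the remaining $2d-2$ frame vectors of every branch are pairwise nonparallel, and none belongs to $\pm\mathcal B$.* □

Call the vectors in (iv) *anchors*. By (iv) and continuity, we can fix $\rho\in(0,1/10)$ with the following property.

**(S)** Let $r$ be a unit vector within $4\rho$ of $\pm a$, where $a$ is an anchor. Then its absolute inner product with any unit vector within $4\rho$ of $a$ strictly exceeds that with any element of $\mathcal B$, and that with any unit vector within $4\rho$ of another anchor.

Say that $r$ is *steep* in a frame $(f_i)$ if

$$0<|f_{i+1}^Tr|<\rho\,|f_i^Tr|,\qquad 1\le i<d .\tag{5}$$

This is an open condition. It implies that each tail $\sum_{l\ge i}(f_l^Tr)f_l$ is nonzero and, after normalization, lies within $2\rho$ of $\pm f_i$.

**Step 2: The first frame and the target.** Choose a small $\delta>0$, common to all branches, with $\tan\delta<\rho$. We now treat one branch $j$ and mostly suppress its index.

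Rotate its first frame by $\delta$ in the plane of $p$ and $\bar f_2$, so that

$$f_1=\cos\delta\;p+\sin\delta\;\bar f_2,\qquad p=\cos\delta\;f_1-\sin\delta\;f_2 .$$

An arbitrarily small further rotation inside $f_1^\perp$ makes $p$ steep. Denote the resulting frame by $(f_i)$. By (ii), $h^Tf_1\ne0$.

Let $g$ be the unit vector along $\bar g-\delta(\bar g^Tp)h$. Then $g\perp h+\delta p$ and $g^Th\ne0$. Also $g^Tf_1\ne0$ for small $\delta$. The projection $P_h$ maps $g^\perp$ isomorphically onto $h^\perp$. We can therefore define an isomorphism $M_\sigma:h^\perp\to g^\perp$ by

$$P_hM_\sigma(tp+Vx)=\gamma_j\big(tp+V(A_jx+t\sigma b_j)\big).\tag{6}$$

It is smooth in $\sigma$, and it satisfies

$$P_hM_\sigma y(z)=\gamma_j\,y(F_j(z)),\qquad M_0p=(\gamma_j/\delta)(h+\delta p).\tag{7}$$

Our aim is to make the two sweeps equal $\eta^2M_\sigma$ on $h^\perp$.

**Step 3: The limiting equation.** Let $(f'_i)$ be a frame with $f'_d=g$. Use the coordinates

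$$\xi(r)=(f_2^Tr,\dots,f_d^Tr)^T\ \text{ on }h^\perp,\qquad \zeta(r)=(f_1'^Tr,\dots,f_{d-1}'^Tr)^T\ \text{ on }g^\perp .$$

The map $\xi$ is an isomorphism because $f_1\notin h^\perp$. Define square matrices of size $d-1$ by

$$B=\zeta M_0\xi^{-1},\qquad C_{il}=f_{i+1}'^Tf_l .$$

For upper triangular matrices $R,R'$ of that size, set

$$G=\sum_{i\le l}R_{il}f_if_{l+1}^T,\qquad G'=\sum_{i\le l}R'_{il}f'_if_{l+1}'^T .\tag{8}$$

These matrices meet the hypothesis of Lemma 3.1 in their respective frames. The equation $G'G=M_0$ on $h^\perp$ becomes

$$R'CR=B.\tag{9}$$

Let $\Pi$ be the permutation matrix that reverses coordinates. Call a matrix $X$ *regular* if all leading principal minors of $\Pi X$ are nonzero. By LU factorization, a regular $X$ has a unique representation $X=X_1\Pi X_2$, where $X_1,X_2$ are nonsingular and upper triangular and $X_2$ has unit diagonal. The factors are rational functions of $X$.

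**Lemma 4.2.** *For a dense set of frames $(f'_i)$ with $f'_d=g$, both $B$ and $C$ are regular, and $B_2\xi(p)$ has no zero entry.* □

Choose such a frame. By taking $\delta$ and the perturbations small, we make both frames as close as we wish to those of Lemma 4.1. In particular, each frame vector is within $\rho$ of its anchor.

We claim that $f_d^\perp$ contains a vector that is steep in $(f'_i)$. Consider the polynomial

$$\pi(t)=\sum_{i=1}^d t^{\,i-1}f_d^Tf'_i .$$

For the anchor frames, it has a simple zero at $0$ by (iii). For sufficiently close frames, it therefore has a real zero $t$ with $|t|<\rho$. The cofactor formula for the orthogonal matrix $(f_i'^Tf_l)$ gives $\pi(0)=\pm\det C\ne0$. Thus $t\ne0$, and $\sum_it^{\,i-1}f'_i$ is the required vector.

For every nonsingular diagonal matrix $D$, a solution of (9) is

$$R=C_2^{-1}DB_2,\qquad R'=B_1(\Pi D^{-1}\Pi)C_1^{-1}.\tag{10}$$

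The coordinates of $Gp$ in $f_1,\dots,f_{d-1}$ are $C_2^{-1}DB_2\xi(p)$. Since $B_2\xi(p)$ has no zero entry, $Gp$ ranges over a dense subset of $f_d^\perp$ as $D$ varies. Fix $D$ so that $Gp$ is steep in $(f'_i)$, and denote this vector by $p'$.

**Step 4: The exact equation.** To encode the scores, replace $f_1$ by

$$f_1(\sigma)=(\cos\delta+\sigma\beta_j\sin\delta)\,p+\sin\delta\;Vu_j+t_j(\sigma)h,$$

where $t_j(\sigma)>0$ makes the norm one. This vector is smooth near $\sigma=0$ and equals $f_1$ there. Complete it to a frame by applying Gram–Schmidt to $f_1(\sigma),f_2,\dots,f_d$. We have the exact identity

$$f_1(\sigma)^Ty(z)=\cos\delta+\sigma\sin\delta\;s_j(z).\tag{11}$$

Let $T$ be the product of projections in the type I sweep for this frame, with $G$ built from $R$ as in (8). Let $T'$ be the product for the type II sweep with frame $(f'_i)$ and matrix $G'$. The first atom of $T$ is exactly $f_1(\sigma)$, and the last atom of $T'$ is exactly $g$. Consequently,

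$$\Psi(R,R',\sigma,\eta)=\eta^{-2}\,T'T|_{h^\perp}-M_\sigma$$

takes values in the fixed space of linear maps $h^\perp\to g^\perp$. By Lemma 3.1 it is smooth. At $\sigma=\eta=0$, its matrix is $R'CR-B$, which vanishes at (10).

At that point, the range of its derivative in $(R,R')$ consists of all matrices

$$B_1(X\Pi+\Pi X')B_2=B_1(X+\Pi X'\Pi)\Pi B_2,$$

with $X,X'$ upper triangular. Since $\Pi X'\Pi$ is an arbitrary lower triangular matrix, the derivative is surjective. The implicit function theorem gives $R,R'$, continuous in $(\sigma,\eta)$ near zero and equal to (10) at zero, such that

$$T'T|_{h^\perp}=\eta^2M_\sigma.\tag{12}$$

Do this for every branch with the same small $\sigma,\eta>0$. Let $\mathcal D$ consist of all the sweep atoms together with $h$. List the shared atom $g$ once, and list the first atoms in branch order. This gives $(2d-1)J+2$ atoms. By (7) and (12), the two sweeps followed by $P_h$ realize (4) with $\lambda=\eta^2$.

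**Step 5: MP follows the prescribed order.** Apply the projections of a branch to $y(z)$, and let $(\sigma,\eta)\to0$. The following limits are uniform over $z\in\mathcal Z$.

- Before the $i$th projection of the first sweep, the residual tends to the $i$th tail of $p$ in $(f_i)$.
- Before the $i$th projection of the second sweep, the residual divided by $\eta$ tends to the $i$th tail of $p'$ in $(f'_i)$.
- Before the final projection, the residual divided by $\eta^2$ tends to $(\gamma_j/\delta)(h+\delta p)$.

By steepness and $\delta<\rho$, each limit is nonzero and its normalization is within $3\rho$ of the intended anchor, up to sign. Hence (S) applies for small $\sigma,\eta$.

Every anchor except $p$ has exactly one atom assigned to it, so every selection after the first is forced and strict. At the first selection, only the $J$ atoms assigned to $p$ compete. Their inner products (11) are positive for small $\sigma$, and the winner is branch $j(z)$. This proves (a) and (b).

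During the first sweep, the OMP residuals tend to the same tails, because the atoms tend to an orthonormal basis. OMP therefore makes the same $d$ selections. These atoms span $\mathbb R^d$, which proves (c).

Finally, properties (a)–(c), together with a rational upper bound on $\sigma$, are first-order conditions on $(\mathcal D,V,\lambda,\sigma)$ over the reals. If the given objects are algebraic, the Tarski–Seidenberg principle [17] shows that the existence of a real solution implies the existence of an algebraic one. □

**Proof of Lemma 4.1.** Choose $h$ and $\bar g$ satisfying (i), outside $\pm\mathcal B$, with $\bar g\ne\pm p$. Distinct $u$ in the open unit ball give distinct lines through $Vu+\sqrt{1-\|u\|^2}\,h$. Thus a generic $u_0$, with all $u_j$ close to it, makes the vectors in (ii) nonparallel to each other and to all previously specified vectors.

Suppose $d\ge4$. For each branch in turn, make the following uniformly random choices:

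- an orthonormal basis $\bar f_3,\dots,\bar f_d$ of $\{p,\bar f_2\}^\perp$;
- a unit vector $\bar f'_1$ in $\{\bar g,\bar f_d\}^\perp$;
- an orthonormal basis $\bar f'_2,\dots,\bar f'_{d-1}$ of $\{\bar g,\bar f'_1\}^\perp$.

Each space has dimension at least two, so (iv) holds almost surely. The vector $\bar f_d$ is orthogonal to $\bar f'_1$ and is not parallel to $\bar g$. It therefore has a nonzero component in the third space, and (iii) holds almost surely.

For $d=3$, take $\bar f_3=p\times\bar f_2$, $\bar f'_1\propto\bar g\times\bar f_3$, and $\bar f'_2=\bar g\times\bar f'_1$. Then (iii) holds. Because $\bar g\notin p^\perp$, each of the four lines through $\bar f_2,\bar f_3,\bar f'_1,\bar f'_2$ depends continuously and injectively on $u$.

Choose $u_0$ so that these lines avoid the previously specified directions and the line $p^\perp\cap\bar g^\perp$. They are then distinct, since the first two are orthogonal in $p^\perp$ and the last two are orthogonal in $\bar g^\perp$. Taking the distinct $u_j$ close to $u_0$ gives (iv). □

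**Proof of Lemma 4.2.** The frames ending in $g$ form a copy of $O(d-1)$. Each required condition is the nonvanishing of a polynomial, after clearing denominators. Each is also unchanged by reversing the sign of $f'_1$. Since $SO(d-1)$ is a connected analytic manifold, it suffices to satisfy each condition at one frame.

For $C$, apply Gram–Schmidt to $g,f_2,\dots,f_d$ and list the result in reverse order. The last $q$ vectors then span $\operatorname{span}(g,f_2,\dots,f_q)$. Since $g^Tf_1\ne0$, this space projects isomorphically onto $\operatorname{span}(f_1,\dots,f_q)$. Thus the $q$th leading principal minor of $\Pi C$ is nonzero.

For $B$, a change of frame multiplies $B$ on the left by an arbitrary orthogonal matrix. By QR factorization, some frame makes $B\Pi$ upper triangular. For that frame $B$ is regular with $B_2=I$. The vector $\xi(p)$ has no zero entry because $p$ is steep. □

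### 4.3 Proof of Theorem 3.3

The Appendix supplies a rational planar system that simulates a universal machine. Branch $j$ has the unique largest score on a closed rectangle $\mathcal P_j\subset[0,1]^2$. Each input corresponds to a rectangle of starting points. If the machine never halts, their orbits stay in $\bigcup_j\mathcal P_j$ and never use the branch *halt*. Otherwise they use *halt* once and then use the identity branch *idle* forever. Moreover,

$$F_{\rm halt}(\mathcal P_{\rm halt})\subset\operatorname{int}\mathcal P_{\rm idle}.\tag{13}$$

Give all branches gain one, and set $N_0=7J+2$.

**Placing the machine.** Choose an algebraic unit vector $p\in\mathcal S_1$ within $\varepsilon/2$ of $x_1$. Choose a four-dimensional subspace $\mathcal V\subset\mathcal S_1$ containing $p$, and identify it with $\mathbb R^4$ through an algebraic orthonormal basis.

For $i\ge2$, round $x_i$ to an algebraic unit vector $\hat x_i\ne\pm p$ within distance $\varepsilon$. Keep the first cluster inside $\mathcal S_1$, and keep one point $\hat x_*$ of another cluster outside it. Let $w$ be the normalized component of $\hat x_*$ orthogonal to $\mathcal S_1$, and put $\omega=w^T\hat x_*>0$.

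Apply Theorem 3.2 in $\mathcal V$, with $\mathcal Z\supset[0,1]^2$, $\sigma<\varepsilon/4$, and $\mathcal B$ consisting of the projections of the $\hat x_i$ onto $\mathcal V$. By the density hypothesis, the $N_0$ atoms can be assigned to distinct points of $\mathcal X_1$ other than $x_1$, each within distance $\varepsilon/2$. For these indices let $y_i$ be the assigned atom. For the remaining indices let $y_i=\hat x_i$, and put $y_1(z)=y(z)$.

Finally, replace the second atom $a$ of the branch *halt* by

$$\tilde a=a+\kappa w,$$

where $\kappa\in(0,\varepsilon/2)$ is a small rational. All observations obey (1).

**If the machine never halts.** As long as the residual lies in $\mathcal V$, the atoms $a$ and $\tilde a$ have the same inner product with it. Theorem 3.2 therefore describes the entire run, and $\tilde a$ is never selected. Every selected atom is a correct neighbor, and $\phi_m=0$ for all $m$.

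**If the machine halts.** By Theorem 3.2(b) and compactness, there is a uniform margin $\nu>0$. In every unperturbed run of nine iterations from $y(z)$ with $z\in\bigcup_j\mathcal P_j$, the selected atom beats every competitor by at least $2\nu$ times the residual norm.

The actual run is unperturbed until MP selects $\tilde a$ at some residual $v\in\mathcal V$. The next residual is

$$P_av+\frac{\kappa^2a^Tv}{1+\kappa^2}\,a+cw,\qquad c=-\frac{\kappa\,a^Tv}{1+\kappa^2}\ne0.\tag{14}$$

Its $\mathcal V$-component differs from the unperturbed residual by at most $\kappa^2\|v\|$. Apply the remaining projections of *halt* to this component. For $\kappa$ small, uniformly over $\mathcal P_{\rm halt}$, the margins remain at least $\nu$.

The last projection places the result in the span of $p$ and the columns of $V$. By (13), for small $\kappa$ the result is a positive multiple of $y(z')$ with $z'\in\mathcal P_{\rm idle}$. From there the prescribed sequence repeats *idle* and shrinks the $\mathcal V$-component by $\lambda$ every nine iterations. Here $\lambda<1$, since MP strictly reduces the norm and *idle* is the identity map.

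Along this sequence the residual has the form $v+cw$, with $v\in\mathcal V$ and $c$ fixed. Every correct neighbor other than $\tilde a$ is orthogonal to $w$. Thus MP can leave the sequence only by selecting $\tilde a$ or a wrong neighbor.

Selecting $\tilde a$ would require $\kappa|c|\ge\nu\|v\|$. In that case,

$$|\tilde a^T(v+cw)|\le\kappa(1+1/\nu)|c|,\qquad|\hat x_*^T(v+cw)|\ge(\omega-\kappa/\nu)|c|.$$

Choose $\kappa(1+2/\nu)<\omega$. Then $\hat x_*$ would beat $\tilde a$, so any departure from the sequence selects a wrong neighbor.

A departure must occur once $2\|v\|<\omega|c|$, because $\hat x_*$ then beats the prescribed atom. By (14), $|c|$ is initially at least a fixed multiple of the residual norm. Hence a wrong neighbor appears within a bounded number of iterations after halting, with a bound independent of the input.

**Complexity.** We have reduced non-halting to the SDP. Conversely, any failure of the SDP is found by exact simulation. This proves (a).

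For (b), take a language in EXPTIME or in P, and modify its decider to loop whenever it would reject. The universal simulation has polynomial overhead. An exponential or polynomial value of $m_{\max}$, respectively, therefore makes the SDP fail exactly on accepted inputs. The starting point $z$ is computable in logarithmic space, and both classes are closed under complement. This proves hardness.

For membership, all arithmetic takes place in one fixed real number field. Each iteration multiplies the residual by one of finitely many fixed matrices, so bit lengths grow linearly with the iteration count. Simulation is thus polynomial in $m_{\max}$ and the length of $z$.

For (c), the initial branch is not *halt*, so Theorem 3.2(c) gives the claim about OMP. If the machine never halts, the left side of (3) equals $\cos\theta_1+2\varepsilon\le1-\varepsilon$. By density, the right side is at least $1-\varepsilon^2/8$, so (3) always holds. If the machine halts, (3) fails just before the first wrong selection. □

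### 4.4 Proof of Corollary 3.4

For (a), apply Theorem 3.2 to the system in the Appendix, with $\mathcal B=\emptyset$. Give *idle* the gain $2^{-9}$ and all other branches the gain one. By (4) and the monotonicity of the residual norm, the limit is $q=\lambda^{1/9}$ if the machine never halts, and $q/2$ otherwise. We have $q<1$ because $\lambda=\eta^2$ can be taken small.

For (b), let $\Omega_m$ be the set of unit starting vectors in $\mathcal S_1=\mathcal V$ for which MP errs within $m$ iterations. Put $\Omega=\bigcup_m\Omega_m$. Each $\Omega_m$ is cut out by a computable finite union of algebraic polyhedral cones, so its probability is computable.

Fix a machine input, and let $a_1$ be the first atom selected for it. Let $\mathcal U$ consist of the vectors $y\in\mathcal V$ satisfying two conditions:

- MP selects $a_1$ at $y$ without a tie, with $a_1^Ty>0$.
- $P_{a_1}y$ is a positive multiple of $P_{a_1}y(z)$ for some $z$ in the interior of the input rectangle.

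The linear map induced by (4) is injective on the three-dimensional span of $p$ and the columns of $V$. Hence $P_{a_1}$ maps this span onto $a_1^\perp\cap\mathcal V$, and $\mathcal U$ is a nonempty open polyhedral cone. We can compute a positive rational lower bound $\alpha$ on its probability.

By Section 4.3, all unit vectors of $\mathcal U$ lie in $\Omega$ if the machine halts, and none do otherwise. If $\Pr(\Omega)$ were computable, we could find $m$ with $\Pr(\Omega\setminus\Omega_m)<\alpha$. The machine would then halt exactly when $\Omega_m$ meets $\mathcal U$. This last condition is decidable, a contradiction. □

### 4.5 Proof of Theorem 3.5

In this construction, the noise in $y_1$ supplies the energy for a long computation.

**Encoding.** Fix a deterministic linear-space machine for a PSPACE-complete language. Such a machine exists by padding. We may assume that each step moves the head and changes the scanned symbol, by attaching to each symbol a bit that is always flipped. On an input of length $s$, the machine accepts or rejects within $T=2^{O(s)}$ steps.

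Introduce a *place* $(q,i)$ for each state and cell, a place $(a,i)$ for each symbol and cell, and four spare places $\pi_1,\dots,\pi_4$. A configuration marks its state place and its symbol places. Define the following *moves*:

- a machine step, $\{(q,i),(a,i)\}\to\{(q',i'),(a',i)\}$;
- a rejection, $\{(q_{\rm rej},i),(a,i)\}\to\{\pi_1,\pi_2\}$;
- the move $\{\pi_1,\pi_2\}\to\{\pi_3,\pi_4\}$ and its reverse.

A move is *enabled* if both of its source places are marked. Let $v_t$ be the indicator vector of the sources of move $t$ minus that of its targets, so that $\|v_t\|=2$.

At any reachable marking $\chi$, at most one move is enabled. It has $v_t^T\chi+2=4$, while every other move has $v_t^T\chi+2\in[0,3]$. No move is enabled after acceptance. After rejection, the last two moves alternate forever.

**Data.** Adjoin three orthonormal coordinate vectors $o,f,w$. Let $\mathcal S_1$ be spanned by the place coordinates and $o$, and let $\mathcal S_2=\operatorname{span}(f)$. The correct neighbors are $-o$ and the vectors $(v_t+\kappa w)/2$. The two wrong neighbors are $(\pm2f+\tfrac74\kappa w)/2$.

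With $\chi_0$ the initial marking, take $x_1=o$ and

$$y_1=o+\alpha\Big(\chi_0+\frac2\kappa w\Big),\qquad \alpha=\frac{\tau(1+\gamma)\kappa}{2},\qquad\gamma=\min\Big\{\frac1{100},\frac{\varepsilon-\tau}{2\tau}\Big\}.$$

Set $\kappa=2^{-Ks}$, where $K$ is a sufficiently large integer depending only on the machine, $\tau$, and $\varepsilon$. The data obey (1) and are computable in polynomial time.

The first iteration removes $o$. Every later residual has the form $\alpha(\chi+\varphi f+(b/\kappa)w)$, initially with $(\chi,\varphi,b)=(\chi_0,0,2)$. Its inner products with the remaining atoms, multiplied by $2/\alpha$, are

$$v_t^T\chi+b\quad\text{for move }t,\qquad\pm2\varphi+\tfrac74b\quad\text{for the wrong neighbors}.\tag{15}$$

**Simulation.** Selecting move $t$ replaces $\chi$ by $\chi-cv_t$ and $b$ by $b-c\kappa^2$, where $c=(v_t^T\chi+b)/(4+\kappa^2)$. Let $\Delta$ be $\chi$ minus the exact marking. If $t$ is enabled, then

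$$\Delta\ \longmapsto\ \Big(I-\frac{v_tv_t^T}{4+\kappa^2}\Big)\Delta-\frac{b-2-\kappa^2}{4+\kappa^2}\,v_t .$$

The matrix here has norm at most one. By induction, after $m\le T+1$ moves,

$$0\le2-b\le2m\kappa^2,\qquad\|\Delta\|\le m^2\kappa^2\le10^{-4}.$$

In (15), the enabled move therefore has value at least $3.99$, while every competitor has absolute value at most $3.5$. This closes the induction and shows that MP follows the machine.

**The two outcomes.** Suppose the machine rejects. Write $\pm v$ for the vectors of the two final moves. Selecting either one makes its value in (15) zero and the value of the other $2b$. Only the component of $\chi$ along $v$ changes, and $v^T\chi=\mp b$ after each selection.

While $b\ge1.9$, the vector $\chi$ thus remains within $0.051$ of one of the two final markings. All other moves have absolute value below $3.2$, and the wrong neighbors have value $7b/4<2b$. MP keeps alternating between two correct neighbors.

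Suppose instead that the machine accepts. Every move then has absolute value at most $3.01$, so a wrong neighbor is selected. From then on $\chi$ is fixed, and the two wrong neighbors alternate with value $7b/2$.

**Stopping.** In either case, each iteration after the first decreases $b$ by an amount between $\kappa^2/2$ and $4\kappa^2$. Also,

$$\|r\|^2=\tfrac14\tau^2(1+\gamma)^2\big(b^2+\kappa^2(\|\chi\|^2+\varphi^2)\big),$$

where $\|\chi\|^2+\varphi^2=O(s)$. This exceeds $\tau^2$ when $b\ge2-\gamma$, and it is below $\tau^2$ when $1.9\le b\le1.95$. Hence MP stops while $b>1.9$, after at least $\gamma/(4\kappa^2)$ iterations beyond the first. For large $K$, this is well after the simulation has ended.

Rejection therefore gives case (i). Under acceptance, the correct coefficients have total magnitude at most $1+3\alpha T\le2$. Each wrong selection adds at least $\alpha\ge\tau\kappa/2$ to a wrong coefficient, always with positive sign. The wrong coefficients thus total at least

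$$\Big(\frac{\gamma}{4\kappa^2}-T\Big)\frac{\tau\kappa}{2},$$

which exceeds $200$ for large $K$. This is case (ii). □

## 5 CONCLUSION

Over a suitable finite dictionary, the residual of MP in $\mathbb R^d$ can execute any switched affine system on a bounded region of $\mathbb R^{d-2}$. Four dimensions therefore suffice for universal computation. For noisy subspace clustering, this shows that the iteration-by-iteration form of the guarantee in [8] reflects a real obstruction: no decidable condition characterizes the success of unstopped MP, however well separated the subspaces and however small the noise. A stopping threshold below the noise level still leaves a PSPACE-hard problem. It remains open whether the three-dimensional problem is decidable, and whether the four-dimensional dictionary can be chosen with rational coordinates.

## APPENDIX

We give the version of the planar encoding [10, 11] used above. Fix a universal Turing machine with polynomial overhead [18], and store the two halves of its tape in two stacks. Each stack has a bottom marker that is never removed. An instruction $(q,a,b)\to(q',u,v)$ reads the state and the two top symbols, changes the state, and replaces the top symbols by words $u,v$ of length at most two.

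When the Turing machine halts, let the stack machine push a symbol $0$ onto both stacks and enter a new state *halt*. Add the instructions

$$(\mathrm{halt},0,0)\to(\mathrm{idle},00,00),\qquad(\mathrm{idle},0,0)\to(\mathrm{idle},0,0).$$

Number the states and symbols by distinct integers in $\{0,\dots,Q-1\}$, where $Q$ is a power of two. Put

$$\psi_a(t)=\frac{t+4a+1}{4Q},\qquad\psi_{a_1\cdots a_l}=\psi_{a_1}\circ\cdots\circ\psi_{a_l},\qquad I_u=\psi_u([0,1]).$$

Distinct words of equal length give disjoint intervals of equal length. Also, $I_{ua}$ lies in the interior of $I_u$.

Represent the configuration with state $q$ and stack contents $U,W$, read from the top, by the rectangle $I_{qU}\times I_W$. For the $j$th instruction $(q,a,b)\to(q',u,v)$, let $c_j$ be the center of $\mathcal P_j=I_{qa}\times I_b$, and define

$$s_j(z)=2c_j^Tz-\|c_j\|^2,\qquad F_j(z)=\big(\psi_{q'u}\circ\psi_{qa}^{-1}(z_1),\ \psi_v\circ\psi_b^{-1}(z_2)\big).\tag{A.1}$$

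The centers are distinct, and each $F_j$ has a nonsingular diagonal linear part. Maximizing $s_j(z)$ selects the nearest center. In each coordinate, a point of an interval is strictly closer to that interval's center than to the center of any disjoint interval of equal length. Hence $s_j$ is the unique largest score on $\mathcal P_j$.

By (A.1), the active branch maps the rectangle of a configuration onto the rectangle of its successor. The branch *idle* is the identity. The branch *halt* pushes an extra symbol onto both stacks, which gives (13). Finally, the binary expansion of the lower left corner of the input rectangle is obtained by replacing each symbol with a fixed block of bits. This corner is a rational starting point computable in logarithmic space.
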